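# Rank-one solutions to semidefinite programs in quadratic penalty form capture all tractable convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Burer–Monteiro factorization turns a semidefinite program (SDP) into a non-convex quartic problem. If the rank is about the square root of the number of constraints and the cost is randomly perturbed, the approximate second-order stationary points of that problem are near-optimal. We determine which convex sets admit such a benign formulation when the SDP may be chosen freely. They are exactly the sets over which linear functions can be approximately optimized by polynomial-size circuits. Rank one always suffices, no perturbation is needed, and one formulation serves every cost vector. In particular, the perfect matching polytope has a benign formulation of polynomial size, whereas by a recent lower bound every SDP of the same accuracy has exponential size. We also show that quartics cannot be replaced by cubics, and that smooth formulations cannot be made exact.

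## 1 Introduction

Consider an SDP with symmetric data $C,A_1,\dots,A_m\in\mathbb R^{n\times n}$, and write $\mathcal A(X)_i=\langle A_i,X\rangle$:

$$\underset{X\succeq0}{\text{minimize}}\ \ \langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b.\tag{1}$$

Burer and Monteiro [7] substitute $X=UU^T$ with $U\in\mathbb R^{n\times k}$. Penalizing the constraints then leaves an unconstrained quartic:

$$\underset{U\in\mathbb R^{n\times k}}{\text{minimize}}\ \ L_\mu(U)=\langle C,UU^T\rangle+\mu\|\mathcal A(UU^T)-b\|^2.\tag{2}$$

Bhojanapalli, Boumal, Jain and Netrapalli [4] studied (2) for $k=\tilde\Omega(\sqrt m)$ and randomly perturbed $C$. Under boundedness conditions, they proved that the landscape is *benign*: every approximate second-order stationary point (SOSP) is approximately optimal. They asked for guarantees that hold in all cases at small rank. They also asked how extra parameters make the non-convex problem easier.

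Their proof certifies an SOSP by constructing a dual solution of the convex problem. Such an argument can only recover what an SDP already computes, and small SDPs are known to have limited expressive power. This raises a basic question. Is a benign instance of (2) always an SDP in disguise, or can local search on (2) optimize over sets that no small SDP describes?

We pose the question as one does for extended formulations [25]. Fix a convex set $K\subset\mathbb R^d$. We may choose any $\mathcal A$ and $b$, with as many auxiliary variables as we can afford. The cost vector $c\in\mathbb R^d$ arrives afterwards and acts linearly on $d$ designated entries of $UU^T$. We require every approximate SOSP to nearly minimize $\langle c,\cdot\rangle$ over $K$.

If this can be done with polynomially bounded size, coefficients and inverse tolerance, then local search optimizes over $K$ efficiently. We prove that this necessary condition is also sufficient, already for $k=1$.

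### 1.1 Main results

- Every tractable convex set has a benign formulation of the form (2) with $k=1$, of size polynomial in the problem size and the inverse accuracy (Theorem 3). The guarantee covers every cost, every $\mu\ge1$ and every approximate SOSP in $\mathbb R^n$. The converse holds too (Theorem 4).
- The perfect matching polytope has such a formulation. Together with the lower bound in the preprint [21], this separates benign non-convex formulations exponentially from all SDPs, including sum-of-squares relaxations (Corollary 1).
- The result is sharp in two respects. Exact smooth formulations can require exponential dimension (Theorem 1), and cubic objectives are no stronger than SDPs (Theorem 2).

These are results on expressive power. Our formulation is built from an algorithm for $K$, and its size is a large polynomial, so it does not give a faster solver.

### 1.2 Prior work

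**Factorization methods.** Boumal, Voroninski and Bandeira [5] proved benignness for smooth SDPs with generic cost when $k(k+1)/2>m$. After [4], Cifuentes and Moitra [10] obtained smoothed polynomial guarantees for $k\gtrsim\sqrt{2(1+\eta)m}$, for any fixed $\eta>0$. For a given SDP, neither a rank of this order [24] nor genericity [4, 20] can be dropped in general. We avoid both obstructions by changing the constraints and placing the cost only on the original variables. Levin, Kileel and Boumal [19] characterize when a smooth parametrization maps SOSPs to stationary points. Theorem 1 uses the same kind of local analysis.

**Convex formulations.** Perfect matching has no small linear formulation [22], and the cut polytope has no small semidefinite one [18]. Exponential SDP lower bounds were recently obtained for constraint satisfaction [16] and for matching [21]. The polynomial-size linear programs of [3] for problems in P encode a Boolean input in the objective. They do not project onto the polytope of interest.

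**Simulation of circuits.** Circuits have been encoded in discrete local search [23], in the training of neural networks [1], and in stationary points of quadratic programs [13]. The last of these is closest to our construction. It proves hardness at exponential precision, using geometrically decreasing gate weights. We need polynomial precision, and we must exclude every spurious point.

Several of our tools are borrowed. Diagonally shifted grids deal with unreliable bits in [9]. Gluing Taylor polynomials by a partition of unity goes back to Whitney. Penalized layer equations appear in [8], and their multipliers are known to perform backpropagation [17]. The main new steps are Lemmas 2 and 4.

### Notation

Norms are Euclidean or operator norms, and $\mathbb B$ is the closed unit ball. A point is an *$\epsilon$-SOSP* of $f$ if $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\epsilon I$ there. An SOSP is a $0$-SOSP. The set $K\subset\mathbb B\subset\mathbb R^d$ is nonempty, compact and convex. A point $x$ is *$\delta$-optimal for $c$* if

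$$\operatorname{dist}(x,K)\le\delta\quad\text{and}\quad\langle c,x\rangle\le\min_K\langle c,\cdot\rangle+\delta .$$

Accuracy parameters are reciprocals of positive integers. A *shadow of size $r$* is a linear image of the solution set of an $r\times r$ linear matrix inequality.

## 2 Exact smooth formulations sometimes are exponentially large

One would first try to parametrize $K$ exactly by a smooth manifold, as in [5]. Corners make this expensive, even if a null set of costs is excluded.

**Theorem 1.** *Let $K$ be a polytope. Let $\mathcal M$ be a smooth manifold without boundary, and let $\varphi:\mathcal M\to\mathbb R^d$ be a $C^2$ map with $\operatorname{conv}\varphi(\mathcal M)=K$. Suppose that, for almost every $c$, all SOSPs of $\langle c,\varphi\rangle$ are global minimizers. Then $\dim\mathcal M$ is at least the number of edges at any vertex of $K$.*

The proof is in Appendix A.

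Two perfect matchings of the complete graph on $q\ge4$ vertices are adjacent in the matching polytope whenever their union is a Hamiltonian cycle. An exact smooth benign formulation of this polytope therefore has dimension at least $2^{q/2-1}(q/2-1)!$. From now on we allow a small error.

## 3 Cubic objectives are no stronger than SDPs

With error allowed, the degree of the objective matters. Ahmadi and Zhang [2] showed that SOSPs of a cubic can be found by semidefinite programming. Their certificate can be used for all costs at once.

**Theorem 2.** *Let $g$ be a polynomial of degree at most three in $\theta\in\mathbb R^n$, and let $x$ denote the first $d$ coordinates of $\theta$. Suppose that, for every $c\in\mathbb B$, the function $g+\langle c,x\rangle$ has an SOSP at which $x$ is $\delta$-optimal for $c$. Then there is a shadow $Q$ of size $(n+1)^2+d+1$ with $K\subset Q\subset K+9\sqrt\delta\,\mathbb B$.*

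The proof is in Appendix B. Thus (2) has the lowest degree at which an unconstrained polynomial objective could outperform SDPs.

## 4 Approximate second-order points: rank one suffices

We consider families of sets $K$, each with a size parameter $N\ge\max(d,2)$. Polynomial bounds may depend on the family. The proofs for this section are collected in Appendix C.

**Definition 1 (tractable).** A family is *tractable* if, for every $K$ and $\eta$, a Boolean circuit of size $\operatorname{poly}(N/\eta)$ maps each $c\in\eta\mathbb Z^d\cap\mathbb B$ to a rational point that is $\eta$-optimal for $c$. It is *uniformly tractable* if the circuit can be generated from a description of $K$ in time $\operatorname{poly}(N/\eta)$.

Index rows from zero and put $\pi(X)=(X_{01},\dots,X_{0d})$.

**Definition 2 (benign formulation).** Let $(\mathcal A,b)$ be rational data such that $n$, $m$, and the magnitudes and bit lengths of all entries are at most $Z$. It is a *$\delta$-benign formulation of $K$ of size $Z$* if the following hold.

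1. For all $u\in\mathbb R^n$, $\ \|\mathcal A(uu^T)-b\|\ge\|u\|^2/Z-Z$.
2. $K\subset\{\pi(uu^T):\mathcal A(uu^T)=b\}\subset K+\delta\mathbb B$.
3. Let $c\in\mathbb B$ and $\mu\ge1$. If $u$ is a $\frac1{Z\mu}$-SOSP of (2) with $k=1$ and $C=\pi^*(c)$, then $\pi(uu^T)$ is $\delta$-optimal for $c$.

Our plan is to impose $\operatorname{dist}(x,K)^2+s^2=\tau^2$ for a small $\tau$, with the distance computed by quadratic equations. We first modify the distance far from $K$.

**Lemma 1.** *Let $K$ belong to a tractable family. There is a function $G(x)=4\|x\|^2+\psi(x)$ with these properties.*

1. *On $2\mathbb B$, $G=\operatorname{dist}(\cdot,K)^2$. Elsewhere, $G\ge1$ and $\|\nabla G\|\ge2$.*
2. *The function $\psi$ vanishes outside $3\mathbb B$ and has an $O(1)$-Lipschitz gradient.*
3. *Circuits of size $\operatorname{poly}(N/\eta)$ evaluate $\psi$ and $\nabla\psi$ to accuracy $\eta$.*

### 4.1 A well-conditioned system of equations

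A continuous version of a Boolean gate is steep somewhere between $0$ and $1$. Along a deep circuit these slopes multiply. The gate equations can then be exponentially ill-conditioned, and a small penalty gradient no longer forces a small residue.

We prevent this by letting each gate monitor all earlier wires. As those wires move away from Boolean values, the gates switch off one at a time, starting from the last. At every point, feasible or not, at most one gate of the circuit has a nonzero derivative.

A *network* is a composition of five affine maps, separated by four layers of coordinatewise univariate functions called activations. Its *size* bounds all widths and coefficients. In a *smooth network* of size $\Lambda$, each activation is $C^2$, vanishes outside $[-\Lambda,\Lambda]$, and is bounded by $\Lambda$ together with its first two derivatives.

**Lemma 2.** *For every $\zeta$ there is a smooth network $F:\mathbb R^d\times\mathbb R^p\to\mathbb R^p$ of size $\operatorname{poly}(N/\zeta)$ such that:*

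1. *$F_j(x,z)$ depends only on $x,z_1,\dots,z_{j-1}$, so $z=F(x,z)$ has a unique solution $z(x)$;*
2. *$(D_zF)^3=0$ at every point $(x,z)$;*
3. *$|z_p(x)-\psi(x)|\le\zeta$ and $\|\nabla z_p(x)-\nabla\psi(x)\|\le\zeta$ for all $x\in\mathbb R^d$.*

By the second property, $(I-D_zF)^{-1}$ is polynomially bounded everywhere, whatever the depth of the original circuit.

### 4.2 Quadratic constraints

Let $\sigma(a)=1/(1+a^2)$. This is the real part of the solution $w\in\mathbb C$ of the quadratic equation $(1+\mathrm ia)w=1$, which is nonsingular for every real $a$.

**Lemma 3.** *Let $F$ be a smooth network of size $\Lambda$. For every $\xi$ there is a rational network $\hat F$ of size $\operatorname{poly}(\Lambda/\xi)$, with all activations equal to $\sigma$, such that $\|\hat F-F\|\le\xi$ and $\|D\hat F-DF\|\le\xi$ everywhere.*

Put $\tau=\delta/10$ and $\zeta=\tau^2/10$, and take $F$ from Lemma 2. Let the integer $P\ge2$ bound $\|F\|$, $\|DF\|$, $\|(I-D_zF)^{-1}\|$ and the Lipschitz constant of $DF$. Take $\hat F$ with $\xi=\zeta/(8P^5)$, and let the integer $M\ge1/\xi$ bound its size. We can choose $M=\operatorname{poly}(N/\delta)$.

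The variables are $\theta=(x,z,w^1,\dots,w^4,s_0,s_1)$. Here $w^\ell$ has one complex entry for each unit in layer $\ell$ of $\hat F$, and a complex number counts as two real ones. Write $v^0=(x,z)$ and $v^\ell=\operatorname{Re}w^\ell$. Let $a^\ell=B_\ell v^{\ell-1}+o_\ell$, for $1\le\ell\le5$, be the affine maps of $\hat F$. With $\circ$ denoting the entrywise product, the residues are

$$\begin{aligned}
r^\ell&=(1+\mathrm ia^\ell)\circ w^\ell-1\qquad(1\le\ell\le4),\\
h&=z-a^5,\\
h_0&=4\|x\|^2+z_p+s_0^2-\tau^2,\\
h_1&=\|v^0\|^2+\|w\|^2+s_1^2-\mu_1^2 .
\end{aligned}$$

All have degree at most two. Set

$$H(\theta)=\big(\sqrt{\mu_2}\,r,\ \sqrt{\mu_1}\,h,\ h_0,\ h_1\big),\qquad \mathcal L_c(\theta)=\langle c,x\rangle+\tfrac12\|H(\theta)\|^2 .$$

At any approximate SOSP, the auxiliary variables act on $x$ like the single constraint $G(x)\le\tau^2$ with multiplier $h_0$.

**Lemma 4.** *There are absolute positive even integers $\kappa_1,\kappa_2,\kappa_3$ such that the following holds for $\mu_1=M^{\kappa_1}$ and $\mu_2=M^{\kappa_2}$. Let $\|c\|\le1$ and $\epsilon':=M^{\kappa_3}\sqrt\epsilon\le1$. Every $\epsilon$-SOSP of $\mathcal L_c$ satisfies*

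$$\|c+h_0\nabla G(x)\|\le2\zeta|h_0|+\epsilon',\qquad |G(x)+s_0^2-\tau^2-h_0|\le2\zeta.\tag{3}$$

*Moreover, either $|h_0|\le\sqrt\epsilon$, or $h_0>0$ and $s_0^2\le\epsilon$.*

Convexity of $K$ turns these conditions into optimality.

**Lemma 5.** *If in addition $\|c\|+\epsilon'\le\tau^3$, then $\operatorname{dist}(x,K)\le2\tau$ and*
$$\langle c,x\rangle\le\min_K\langle c,\cdot\rangle+\tau\|c\|+6\epsilon' .$$

Homogenizing $H$ with one more variable gives an instance of (2), and with it the main result.

**Theorem 3 (Global optimality at rank one).** *Every set in a tractable family has, for every $\delta$, a $\delta$-benign formulation of size $\operatorname{poly}(N/\delta)$. Its rank-one feasible set is a compact smooth manifold. If the family is uniformly tractable, the formulation can be computed deterministically in time $\operatorname{poly}(N/\delta)$.*

For example, consider rational SDPs whose feasible matrices have trace at most one, given with a strictly feasible point. Their feasible sets are uniformly tractable by the ellipsoid method [15]. Each can therefore be rewritten as a polynomially larger SDP whose rank-one factorization is benign for every cost on the original variables.

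## 5 Applications

### 5.1 Perfect matching

Let $K_q$ be the perfect matching polytope of the complete graph on an even number $q$ of vertices, scaled by $q^{-1/2}$. We use two external results.

- The preprint [21] proves that, for each fixed $0<\varrho<1$, the matrix with entries $|J\cap\partial T|-1+\varrho$ has positive semidefinite rank $2^{\Omega(q)}$. Here $J$ ranges over perfect matchings, $T$ ranges over odd vertex sets, and $\partial T$ is the cut of $T$.
- If affine functions are nonnegative on a shadow of size $r$, then their values at points of the shadow form a matrix of positive semidefinite rank at most $r+1$ [6, 14].

**Corollary 1.** *The polytope $K_q$ has $\delta$-benign formulations of size $\operatorname{poly}(q/\delta)$, computable in polynomial time. By [21], every shadow $Q$ with $K_q\subset Q\subset K_q+q^{-3/2}\mathbb B$ has size $2^{\Omega(q)}$.*

*Proof.* The first claim follows from Edmonds' algorithm [11] and Theorem 3. For the second, every perfect matching meets every odd cut, and a cut has at most $q^2/4$ edges. Hence $\sum_{e\in\partial T}x_e-\frac12\ge0$ on $\sqrt q\,Q$. Evaluating these functions at the perfect matchings gives the matrix of [21] with $\varrho=\frac12$. ∎

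The level-$t$ sum-of-squares relaxation of our quadratic equations projects to a shadow of size $n^{O(t)}$. Take $\delta=q^{-2}$. Then all approximate SOSPs of the penalty are $\delta$-optimal, yet that hierarchy needs level $\Omega(q/\log q)$ to reach even accuracy $q^{-3/2}$. Similarly, by Theorem 2, a cubic objective with $\delta\le1/(81q^3)$ needs $2^{\Omega(q)}$ variables. Only these lower bounds depend on [21].

### 5.2 Max-Cut

The feasible set of the Max-Cut SDP is uniformly tractable after scaling, so it has a benign rank-one formulation. For the cut polytope itself, existence is equivalent to a standard question in circuit complexity.

**Corollary 2.** *The cut polytopes of complete graphs on $q$ vertices, scaled by $1/q$, have $\delta$-benign formulations of size $\operatorname{poly}(q/\delta)$ if and only if $\mathrm{NP}\subset\mathrm{P/poly}$.*

*Proof.* If $\mathrm{NP}\subset\mathrm{P/poly}$, polynomial-size circuits find optimal weighted cuts, and Theorem 3 applies. Conversely, such formulations make the family tractable by Theorem 4 below. Inverse-polynomial accuracy then determines the maximum cut value of any graph. ∎

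Unconditional lower bounds such as [18] therefore cannot be extended to benign formulations without proving superpolynomial circuit lower bounds.

## 6 Local search

Definition 2 bounds the coefficients and the inverse tolerance by the same number $Z$. This is what makes local search efficient.

**Lemma 6.** *Given a benign formulation of size $Z$ and a rational $c\in\mathbb B$, descent along gradients and directions of negative curvature, started at $u=0$, finds a $\frac1Z$-SOSP of $L_1$ in $\operatorname{poly}(Z)$ steps. It suffices to keep $O(\log Z)$ bits per coordinate.*

The proof is in Appendix D. Hard-wiring the formulation into this algorithm gives the circuits of Definition 1. Together with Theorem 3, this proves the characterization.

**Theorem 4.** *A family of convex sets has $\delta$-benign formulations of size $\operatorname{poly}(N/\delta)$ for all $\delta$ if and only if it is tractable. They can be computed in time $\operatorname{poly}(N/\delta)$ if and only if it is uniformly tractable.*

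## 7 Conclusions and perspectives

At inverse-polynomial accuracy, cubic objectives stay within the reach of SDPs. Benign quartic penalties reach every tractable convex set. The rank $\sqrt m$ and the random perturbation required by earlier guarantees are thus features of a fixed formulation, and auxiliary variables can replace both.

Our formulations are large and simulate an algorithm. It would be valuable to find a small, combinatorially natural benign formulation for matching. It also remains open whether restricted constraints, such as those of matrix completion, have the same expressive power.

## A Proofs for Section 2

**Proof of Theorem 1.** Let $v$ be a vertex of $K$. As an extreme point, it equals $\varphi(\theta)$ for some $\theta$. The costs minimized at $v$ form a full-dimensional polyhedral cone $\mathcal N$, with one facet for each edge at $v$. The point $\theta$ is critical for every $c\in\mathcal N$, so $D\varphi(\theta)=0$.

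Let $S(c)$ be the Hessian of $\langle c,\varphi\rangle$ at $\theta$ in a chart. It is linear in $c$. The convex cone $\Omega=\{c:S(c)\succeq0\}$ contains $\mathcal N$, and $\theta$ is a suboptimal SOSP for every $c\in\Omega\setminus\mathcal N$. If this difference were nonempty, it would have positive measure. Hence $\Omega=\mathcal N$.

We finish with a standard degree argument (see [12]). For an interior point $c_0$ of $\Omega$, every $S(c)$ vanishes on $\ker S(c_0)$. Restrict $S$ to the orthogonal complement of this kernel. Its determinant is then a nonzero polynomial of degree at most $\dim\mathcal M$ that vanishes on the boundary of $\mathcal N$. It is therefore divisible by the linear form of each facet. ∎

## B Proofs for Section 3

**Proof of Theorem 2.** Let $\theta_c$ be the given SOSP, $x_c$ its first $d$ coordinates, and $V(c)=g(\theta_c)+\langle c,x_c\rangle$. With $e=\theta-\theta_c$, Taylor's formula gives the identity used in [2]:

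$$g(\theta)+\langle c,x\rangle-V(c)=\tfrac13e^T\nabla^2g(\theta_c)e+\tfrac16e^T\nabla^2g(\theta)e.\tag{4}$$

Put $\tilde\theta=(1,\theta)$. Let $\mathcal E$ be the set of linear functionals $E$ on polynomials of degree at most three that satisfy

$$E1=1,\qquad E[\tilde\theta\tilde\theta^T]\succeq0,\qquad E[\nabla^2g\otimes\tilde\theta\tilde\theta^T]\succeq0.$$

These inequalities have total size $(n+1)^2$. Each $E\in\mathcal E$ is nonnegative on the right side of (4), and evaluation at $\theta_c$ belongs to $\mathcal E$. Thus $V(c)=\min_{\mathcal E}(Eg+\langle c,Ex\rangle)$. In particular, $V$ is concave with bounded supergradients $x_c$, and $V(c)-V(0)=\int_0^1\langle c,x_{tc}\rangle\,dt$.

By hypothesis,
$$-\delta\le\langle c,x_{tc}\rangle-\min_K\langle c,\cdot\rangle\le\min(3,\delta/t)\le\sqrt{3\delta/t}.$$
So $V(c)-V(0)$ is within $4\sqrt\delta$ of $\min_K\langle c,\cdot\rangle$. For $x'\in\mathbb R^d$, the minimax theorem gives

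$$\inf_{E\in\mathcal E}\big(Eg+\|Ex-x'\|\big)=\max_{c\in\mathbb B}\big(V(c)-\langle c,x'\rangle\big).$$

The right side is within $4\sqrt\delta$ of $V(0)+\operatorname{dist}(x',K)$. Let $Q$ be the set of $x'$ such that $Eg+\|Ex-x'\|\le V(0)+5\sqrt\delta$ for some $E\in\mathcal E$. This adds a matrix inequality of size $d+1$, and $Q$ satisfies the required inclusions. ∎

## C Proofs for Section 4

Fix a nondecreasing $C^2$ piecewise polynomial $\rho$ with rational coefficients, such that $\rho=0$ on $(-\infty,\frac13]$ and $\rho=1$ on $[\frac23,\infty)$. All bumps and cutoffs below are built from shifted and scaled copies of $\rho$.

### C.1 Proof of Lemma 1

Let $\chi(x)=1-\rho(\|x\|^2-4)$ and $\psi=\chi\cdot(\operatorname{dist}(x,K)^2-4\|x\|^2)$. The gradient of the squared distance is $2(x-\Pi x)$, where $\Pi$ is the projection onto $K$. It is Lipschitz, which gives property 2.

For $\|x\|\ge2$ we have $1\le\operatorname{dist}(x,K)^2\le4\|x\|^2$, so $G\ge1$. In that region, $2\langle x,x-\Pi x\rangle\ge\|x\|^2$ and $\langle x,\nabla\chi\rangle\le0$. Hence $\langle x,\nabla G\rangle\ge\|x\|^2$, which gives property 1.

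For property 3 it suffices to approximate $\Pi x$ for $\|x\|\le3$. Run the Frank–Wolfe method on $\|\cdot-x\|^2$ with steps $1/(t+1)$, using the circuit of Definition 1 at accuracy $\eta_0$. The iterates are averages of its answers. Replacing each answer by its nearest point in $K$ moves the iterates by at most $\eta_0$. The optimality gaps $\Delta_t$ of the modified iterates satisfy

$$(t+1)\Delta_{t+1}\le t\Delta_t+O\big(1/(t+1)+\eta_0\sqrt d\big).$$

Thus $\Delta_T=O(T^{-1}\log T+\eta_0\sqrt d)$. This also bounds the squared distance to $\Pi x$, so polynomial $T$ and $1/\eta_0$ suffice. ∎

### C.2 Proof of Lemma 2

**Grids.** Let $D=d+1$ and $\eta\le1/(2\sqrt d)$. For $\gamma=1,\dots,D$ put $t_{\gamma i}=x_i/\eta+\gamma/D$. The cells of grid $\gamma$ are the cubes on which every $\lfloor t_{\gamma i}\rfloor$ is constant. Choose two $[0,1]$-valued bumps with slopes $O(D)$:

- $\beta_{\rm out}$ is supported on $[0,1]$ and equals $1$ on $[\frac1{4D},1-\frac1{4D}]$;
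- $\beta_{\rm in}$ is supported on $[\frac1{4D},1-\frac1{4D}]$ and equals $1$ on $[\frac1{2D},1-\frac1{2D}]$.

With $l$ ranging over the integers $|l|\le5/\eta$, define

$$e_\gamma=\rho\Big(1-d+\sum_{i,l}\beta_{\rm in}(t_{\gamma i}-l)\Big),\qquad \omega_\gamma=\rho\Big(\sum_{\gamma'\le\gamma}e_{\gamma'}\Big)-\rho\Big(\sum_{\gamma'<\gamma}e_{\gamma'}\Big)\ge0 .$$

If $e_\gamma(x)>0$, then the numbers $\beta_{\rm out}(t_{\gamma i}-l)$ are exactly the indicators of $l=\lfloor t_{\gamma i}\rfloor$. If $e_\gamma(x)=0$, then $\omega_\gamma(x)=0$, and $\nabla\omega_\gamma(x)=0$ because $x$ minimizes $\omega_\gamma$.

For each $i$, at most one $\gamma$ puts $t_{\gamma i}$ at distance less than $\frac1{2D}$ from an integer. Since $D>d$, every $x\in(-4,4)^d$ has some $e_\gamma(x)=1$. Hence $\sum_\gamma\omega_\gamma=1$ on this box.

**Circuits.** For each grid, Lemma 1 gives a NAND circuit of size $\operatorname{poly}(N/\eta)$ that reads the indicators of a cell and outputs an affine function $T$. At the lowest corner $x_0$ of the cell, we require

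$$|T(x_0)-\psi(x_0)|\le\eta^2,\qquad\|\nabla T-\nabla\psi(x_0)\|\le\eta,$$

with $T=0$ if $\|x_0\|\ge3$. The coefficients of $T$ are bounded and are written in binary, so they are fixed affine functions of the output bits. On the cell, $|T-\psi|=O(d\eta^2)$ and $\|\nabla T-\nabla\psi\|=O(\sqrt d\,\eta)$.

**Gates.** Give every wire of every circuit its own coordinate of $z$. Fix one circuit and number its wires $1,\dots,S$ in topological order, inputs first. For an input wire, let $F_j$ be the corresponding $\beta_{\rm out}(t_{\gamma i}-l)$. Choose two $[0,1]$-valued $C^2$ functions:

- $\operatorname{read}$ has compact support, equals $0$ on $[-\frac14,\frac14]$ and equals $1$ on $[\frac34,\frac54]$;
- $\operatorname{alarm}$ vanishes at $0$ and $1$, and equals $1$ at distance at least $\frac15$ from $\{0,1\}$.

For a gate $j$ with inputs $j',j''$, set

$$\alpha_j=S+1-j-(S+1)\sum_{i<j}\operatorname{alarm}(z_i),$$

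$$F_j=\rho\Big(\alpha_j-(S+1)\,\rho\big(\operatorname{read}(z_{j'})+\operatorname{read}(z_{j''})-1\big)\Big).$$

If all earlier wires are Boolean, then $F_j$ is the NAND of its inputs.

Suppose $\nabla F_j\ne0$ at an arbitrary point. Then the outer argument lies in $(\frac13,\frac23)$, so $\alpha_j>0$. Every earlier alarm is therefore below $1$, and both values read are exactly Boolean. The inner $\rho$ cannot equal $1$, since the outer argument would then be negative. So it equals $0$, and $\alpha_j\in(\frac13,\frac23)$.

Because $\alpha_{j+1}\le\alpha_j-1$, this happens for at most one $j$. The block of $D_zF$ belonging to this circuit is thus strictly lower triangular with at most one nonzero row. Its square is zero.

**Output.** Add a last coordinate $z_p$ with $F_p=\sum_\gamma\omega_\gamma(x)T_\gamma(x,z)$. Here $T_\gamma$ is the affine function whose bits are obtained by applying $\operatorname{read}$ to the outputs of circuit $\gamma$. In it, each $x_i$ is replaced by a compactly supported function equal to $x_i$ on $[-6,6]$. No component of $F$ depends on $z_p$. Properties 1 and 2 follow.

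Let $z=z(x)$. Wherever $e_\gamma>0$, the function $T_\gamma$ is the correct affine function for the cell of $x$, and that cell is locally constant. Terms with $e_\gamma=0$ contribute neither to the value nor to the gradient. Thus $z_p=\psi=0$ when $\|x\|>3.5$. On $(-4,4)^d$, summing over the $\gamma$ with $e_\gamma>0$,

$$z_p-\psi=\sum\omega_\gamma(T_\gamma-\psi),\qquad \nabla(z_p-\psi)=\sum\omega_\gamma\nabla(T_\gamma-\psi)+\sum(T_\gamma-\psi)\nabla\omega_\gamma .$$

Since $\sum_\gamma\|\nabla\omega_\gamma\|=O(D^3\sqrt d/\eta)$, both errors are $O(d^5\eta)$. Taking $\eta$ to be a small multiple of $\zeta/d^5$ gives property 3.

**Layers.** The first layer applies compactly supported functions to single coordinates; for the alarm, use $1-\operatorname{alarm}$. The second computes the inner gate terms, the $e_\gamma$ and the $T_\gamma$. The third computes the gates and the $\omega_\gamma$. The fourth computes the products $\omega_\gamma T_\gamma$. Products are differences of squares, and values are carried forward by the identity. All arguments after the first layer are polynomially bounded, so those activations can be cut off without changing $F$. Hence $F$ is a smooth network of polynomial size. ∎

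### C.3 Proof of Lemma 3

Let $\phi$ be an activation, and let $k_t(s)=\sigma(s/t)/(\pi t)$ be the Poisson kernel. Both $\phi*k_t-\phi$ and its derivative are bounded by

$$\int\Lambda\min(2,|s|)\,k_t(s)\,ds=O(\Lambda\sqrt t).$$

Replace the convolution integral over $[-\Lambda,\Lambda]$ by a Riemann sum of mesh $t^4$. This changes the function and its derivative by $O(\Lambda^2t)$, uniformly on $\mathbb R$. The result is a combination of $O(\Lambda t^{-4})$ shifted and scaled copies of $\sigma$.

Make this replacement in every unit, and absorb the coefficients into the affine maps. There are four layers and $|\phi'|,|\phi''|\le\Lambda$, so the chain rule bounds the total error in value and derivative by $\Lambda^{O(1)}\sqrt t$. Choose $t$ inverse-polynomially small and round the coefficients of the Riemann sums. The affine maps constructed in Lemma 2 are already rational, and this is the only case we use. ∎

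### C.4 Proof of Lemma 4

Write $A\lesssim B$ if $A\le M^{\kappa}B$ for an absolute constant $\kappa$ that does not depend on $\kappa_1,\kappa_2$. We take $\kappa_1$ large, then $\kappa_2-\kappa_1$ large, and finally $\kappa_3$ large.

Put $y=\mu_1h$ and $\lambda^\ell=\mu_2r^\ell$. The derivatives of $\mathcal L_c$ with respect to $a^\ell$ are

$$f^\ell=\operatorname{Re}\big(\mathrm i\,\overline{\lambda^\ell}\circ w^\ell\big)\quad(\ell\le4),\qquad f^5=-y .$$

Therefore

$$\nabla_{w^\ell}\mathcal L_c=(1-\mathrm ia^\ell)\circ\lambda^\ell+B_{\ell+1}^Tf^{\ell+1}+2h_1w^\ell,\tag{5}$$

$$\nabla_{v^0}\mathcal L_c=(c+8h_0x,\ y+h_0\mathbf e_p)+B_1^Tf^1+2h_1v^0,\tag{6}$$

where $\mathbf e_p$ is the last coordinate vector.

For $j=0,1$, the first and second derivatives in $s_j$ are $2h_js_j$ and $2h_j+4s_j^2$. If $|h_j|>\sqrt\epsilon$, the first gives $s_j^2\le\epsilon/4$. The second then gives $h_j\ge-\epsilon$, so $h_j>0$. This proves the last assertion of the lemma. It also shows that $h_1\ge-\sqrt\epsilon$ in all cases.

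**Step 1: the hidden layers are bounded.** For every unit, $|w|$ and $|aw|$ are at most $1+|r|$. Consequently

$$|\langle B_\ell v^{\ell-1},f^\ell\rangle|=|\langle a^\ell-o_\ell,f^\ell\rangle|\lesssim\mu_2\|r^\ell\|(1+\|r^\ell\|)\qquad(\ell\le4).\tag{7}$$

Take the real inner product of (5) with $w^\ell$. Its first term is $\mu_2\big(\|r^\ell\|^2+\operatorname{Re}\sum_qr^\ell_q\big)$. Its last term is at least $-2\sqrt\epsilon\|w^\ell\|^2$. Using (7) for the middle term, we obtain $\|r^\ell\|\lesssim1+\|r^{\ell+1}\|$ for $\ell\le3$. For $\ell=4$ we obtain $\|r^4\|\lesssim1+\|y\|/\mu_2$. Since $\|y\|\lesssim\mu_1(1+\|z\|+\|r\|)$, it follows that

$$\|r\|\lesssim1+(\mu_1/\mu_2)\|z\|.\tag{8}$$

Next differentiate $\mathcal L_c$ in the direction that scales $(x,z,s_0)$:

$$\langle c,x\rangle+h_0(2h_0-z_p+2\tau^2)+\mu_1\langle z-a^5,z\rangle+\langle B_1v^0,f^1\rangle+2h_1\|v^0\|^2\le\epsilon\|(x,z,s_0)\|.$$

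We have $\|x\|^2+s_0^2\le|h_0|+\|z\|+1$ and $\|a^5\|\lesssim1+\|r\|$. Write $h_1^+=\max(h_1,0)$. By (7) and Young's inequality,

$$h_0^2+\mu_1\|z\|^2+h_1^+\|v^0\|^2\lesssim\mu_1(1+\|r\|)^2+\mu_2\|r\|(1+\|r\|).\tag{9}$$

By (8), the right side is $\lesssim\mu_2+(\mu_1^2/\mu_2)\|z\|^2$. The last term is absorbed on the left, so $\|z\|^2\lesssim\mu_2/\mu_1$. Now (8) gives $\|r\|\lesssim1$ and $\|w\|\lesssim1$.

**Step 2: the layer residues and $h_1$ are small.** We now know that $\|f^\ell\|\lesssim\|\lambda^\ell\|$. Solve (5) for $\lambda^4,\dots,\lambda^1$ in turn, using $|1-\mathrm ia|\ge1$. This gives

$$\mu_2\|r\|\lesssim\|y\|+|h_1|+\epsilon\lesssim\mu_1(1+\|z\|)+h_1^+.\tag{10}$$

Substituting into (9) and absorbing the term linear in $\|z\|$,

$$h_0^2+\mu_1\|z\|^2+h_1^+\|v^0\|^2\lesssim\mu_1+h_1^+.\tag{11}$$

Suppose $h_1>\sqrt\epsilon$. Then $s_1^2\le1$, and the definition of $h_1$ gives $\|v^0\|^2\ge\mu_1^2/2$. The term $h_1^+$ on the right of (11) is then absorbed. We get $\|z\|\lesssim1$ and $|h_0|\lesssim\sqrt{\mu_1}$. Hence $\|v^0\|^2\lesssim\sqrt{\mu_1}$, a contradiction.

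So $|h_1|\le\sqrt\epsilon$, and (10) and (11) yield

$$\|z\|\lesssim1,\qquad|h_0|+\|x\|^2\lesssim\sqrt{\mu_1},\qquad\|r\|\lesssim\mu_1/\mu_2 .\tag{12}$$

**Step 3: the multipliers compute the derivative of the network.** The map $a\mapsto1/(1+\mathrm ia)$ is $1$-Lipschitz. So each $a^\ell$ differs by $\lesssim\|r\|$ from its value in the exact evaluation of $\hat F(x,z)$. Also $\sigma'(a)=\operatorname{Re}\big(-\mathrm i/(1+\mathrm ia)^2\big)$. Solving (5) for $\lambda^\ell$ and inserting $w^\ell=(1+r^\ell)/(1+\mathrm ia^\ell)$ gives

$$\big\|f^\ell-\sigma'(a^\ell)\circ B_{\ell+1}^Tf^{\ell+1}\big\|\lesssim\|r\|\,\|f^{\ell+1}\|+\sqrt\epsilon .$$

This is the chain rule up to the stated error. After four layers,

$$\|B_1^Tf^1+D\hat F^Ty\|\lesssim\|r\|\|y\|+\sqrt\epsilon .$$

Combine this with (6), (12) and Lemma 3. For $\kappa_2-\kappa_1$ large, and some $\epsilon_1\lesssim\mu_1\sqrt\epsilon$,

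$$\big\|(c+8h_0x,\ y+h_0\mathbf e_p)-DF^Ty\big\|\le2\xi\|y\|+\epsilon_1,\tag{13}$$

$$\|z-F(x,z)\|\le\|y\|/\mu_1+2\xi.\tag{14}$$

Choose $\kappa_3$ so that $4P^2\epsilon_1\le\epsilon'$.

**Step 4: eliminating $z$.** The $z$-part of (13) and the bound $\|(I-D_zF)^{-1}\|\le P$ give $\|y\|\le2P(|h_0|+\epsilon_1)$. By (12), $\|y\|/\mu_1\le\xi$ when $\kappa_1$ is large.

The map $z\mapsto z-F(x,z)$ is a bijection because it is triangular. Its inverse is $P$-Lipschitz, since the derivative bound holds everywhere. Thus (14) gives $\|z-z(x)\|\le3P\xi\le\zeta$. With Lemma 2, this proves the second inequality in (3).

Let $\Psi(x,z)=D_xF^T(I-D_zF)^{-T}\mathbf e_p$. It is $2P^4$-Lipschitz, and $\Psi(x,z(x))=\nabla z_p(x)$. Eliminating $y$ from (13) gives

$$\|c+h_0(8x+\Psi(x,z))\|\le2P^2(2\xi\|y\|+\epsilon_1)\le8P^3\xi|h_0|+\epsilon' .$$

Finally, $\|8x+\Psi(x,z)-\nabla G(x)\|\le6P^5\xi+\zeta$, and $8P^3\xi+6P^5\xi\le\zeta$. This proves the first inequality in (3). ∎

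### C.5 Proof of Lemma 5

Suppose $\operatorname{dist}(x,K)\ge2\tau$. By Lemma 1, $G(x)\ge4\tau^2$ and $\|\nabla G(x)\|\ge4\tau$. Then (3) gives both $h_0\ge2\tau^2$ and $h_0(4\tau-2\zeta)\le\tau^3$, which is impossible. Hence $\operatorname{dist}(x,K)<2\tau$ and $\nabla G(x)=2(x-\Pi x)$.

Fix $x'\in K$, so that $\|x-x'\|\le3$. If $|h_0|\le\sqrt\epsilon$, then (3) gives $\|c\|\le2\epsilon'$, and $\langle c,x-x'\rangle\le6\epsilon'$.

Otherwise $h_0>0$ and $s_0^2\le\epsilon$. Then $G(x)\ge\tau^2/2$, so $\|\nabla G(x)\|\ge\sqrt2\,\tau$ and $h_0\le(\|c\|+\epsilon')/\tau$. Convexity of $K$ gives $\langle\nabla G(x),x-x'\rangle\ge0$. Therefore

$$\langle c,x-x'\rangle\le3(2\zeta h_0+\epsilon')\le\tau\|c\|+4\epsilon' .\qquad∎$$

### C.6 Proof of Theorem 3

The constants $\kappa_j$ are now fixed, and $\lesssim$ may depend on them. Let $u=(u_0,\bar u)$. Homogenize $H$ to the vector of quadratic forms

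$$\bar H(u)=u_0^2H(\bar u/u_0)=H_2(\bar u)+u_0H_1(\bar u)+u_0^2H_0 .$$

For a sufficiently large even power $\mu_3$ of $M$, define $\mathcal A$ and $b$ by

$$\mathcal A(uu^T)-b=\tau^{-2}\big(\bar H(u),\ \sqrt{\mu_3}\,(u_0^2-1)\big).$$

The data are rational and polynomially bounded. Every step of their construction takes polynomial time once the circuits are given. We verify Definition 2 with $Z$ a sufficiently large power of $M$.

**Condition 1.** The quadratic parts of $h_0$ and $h_1$ add up to at least $\|\bar u\|^2$. So $\|H_2(\bar u)\|^2\ge\|\bar u\|^4/2$. It follows that $\|u\|^2\lesssim\|\bar H(u)\|+u_0^2\lesssim\|\mathcal A(uu^T)\|$.

**Condition 2.** At a feasible point, $u_0=\pm1$ and $\theta=\bar u/u_0$ solves $H(\theta)=0$. Then $\pi(uu^T)=x$ and $z=\hat F(x,z)$. As in Step 4, $\|z-z(x)\|\le P\xi$, so

$$\big|4\|x\|^2+z_p-G(x)\big|\le2\zeta.\tag{15}$$

Since $h_0=0$, we get $G(x)\le2\tau^2$, and hence $\operatorname{dist}(x,K)\le\delta$.

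Conversely, let $x\in K$. The bounded continuous map $\hat F(x,\cdot)$ has a fixed point $z$ by Brouwer's theorem. Evaluating the network determines $w$. By (15) and $G(x)=0$, we can solve $h_0=0$ for $s_0$. We can solve $h_1=0$ for $s_1$, because $\|v^0\|^2+\|w\|^2=O(M^2)<\mu_1^2$.

**Condition 3.** Let $u$ be a $\frac1{Z\mu}$-SOSP of $L_\mu$. Put $\bar c=\tau^4c/(2\mu)$ and $\bar\epsilon=\tau^4/(2Z\mu^2)$. Then $u$ is an $\bar\epsilon$-SOSP of

$$\langle\bar c,\pi(uu^T)\rangle+\tfrac12\|\bar H(u)\|^2+\tfrac{\mu_3}2(u_0^2-1)^2.\tag{16}$$

The derivative of the middle term in the direction $(0,\bar u)$ is

$$\langle\bar H,\,2\bar H-u_0H_1-2u_0^2H_0\rangle\ge\|\bar H\|^2-\tfrac14\|u_0H_1+2u_0^2H_0\|^2 .$$

With the lower bound on $H_2$, stationarity gives

$$\|\bar u\|^4\lesssim u_0^2\|\bar u\|^2+u_0^4+(1+|u_0|)\|\bar u\|,$$

so $\|\bar u\|\lesssim1+|u_0|$. These bounds do not depend on $\mu_3$.

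The first derivative in $u_0$ now gives $\mu_3|u_0(u_0^2-1)|\lesssim(1+|u_0|)^3$. For large $\mu_3$ this forces $|u_0|\le2$. The second derivative gives $\mu_3(2-6u_0^2)\lesssim1$, so $u_0^2\ge\frac14$. Returning to the first derivative, we find $|u_0^2-1|\le\tau/2$.

Hold $u_0$ fixed and put $\theta=\bar u/u_0$. Up to an additive constant, (16) equals $u_0^4\,\mathcal L_{\bar c/u_0^2}(\theta)$. Hence $\theta$ is a $3\bar\epsilon$-SOSP of $\mathcal L_{\bar c/u_0^2}$. This cost has norm at most $\tau^4$, and the corresponding $\epsilon'$ is at most $M^{\kappa_3}/(\mu\sqrt Z)$. So Lemma 5 applies. After rescaling the cost, it gives $\operatorname{dist}(x,K)\le2\tau$ and

$$\langle c,x\rangle-\min_K\langle c,\cdot\rangle\le\tau+24\,\tau^{-4}M^{\kappa_3}/\sqrt Z\le2\tau .$$

The point $\pi(uu^T)=u_0^2x$ is within $\tau$ of $x$. It is therefore $\delta$-optimal.

**Smoothness.** The feasible set is compact by Condition 1. It consists of two copies of $\{H=0\}$, so it suffices to show that the residues have independent gradients there.

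Consider a vanishing combination with coefficients $\lambda,y,y_0,y_1$. It has the form (5)–(6), with $c=0$ and with $y_0,y_1$ in place of $h_0,h_1$. In addition, $y_0s_0=y_1s_1=0$. Since $s_1\ne0$ at feasible points, $y_1=0$. The linear calculations of Steps 3 and 4, with $r=0$ and $z=\hat F(x,z)$, give

$$\|y\|\le2P|y_0|,\qquad|y_0|\,\|\nabla G(x)\|\le2\zeta|y_0|.$$

If $y_0\ne0$, then $s_0=0$, and (15) gives $\|\nabla G(x)\|\ge\tau>2\zeta$, a contradiction. Thus $y_0=0$ and $y=0$, and then $\lambda=0$ by (5). ∎

## D Proofs for Section 6

**Proof of Lemma 6.** By Condition 1, $L_1(u)\ge(\|u\|^2/Z-Z)_+^2-\|u\|^2$, while $L_1(0)\le Z^3$. So the sublevel set $\{L_1\le L_1(0)\}$ has radius $\operatorname{poly}(Z)$. Within distance one of it, $L_1$ and its first three derivatives are bounded by some $\Lambda=\operatorname{poly}(Z)$.

Let $\epsilon=1/Z$. If the gradient has norm greater than $\epsilon$, a gradient step of length $\epsilon/(4\Lambda)$ decreases $L_1$ by $\Omega(\epsilon^2/\Lambda)$. If the Hessian has an eigenvalue below $-\epsilon$, compute a direction of curvature at most $-\epsilon/2$, with its sign chosen to give nonpositive slope. A step of the same length decreases $L_1$ by $\Omega(\epsilon^3/\Lambda^2)$. Rounding to $O(\log Z)$ bits preserves half of either decrease. The process therefore stops at an $\epsilon$-SOSP after $O(\Lambda^3/\epsilon^3)$ steps, each of which takes polynomial time. ∎
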